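\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Ec{\mathcal{E}}
\def\Hc{\mathcal{H}}
\def\Sc{\mathcal{S}}
\def\1{\mathbf{1}}
\def\eps{\epsilon}

\title{A short proof of the supermartingale Brenier theorem\\ with full marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bayraktar, Deng and Norgilas that iterated decreasing supermartingale couplings converge to a local L\'evy process with prescribed marginals. The drift and the jumps of the limit are read off from one minimization problem: find the smallest forward average of the time derivative of the distribution function. The one-period couplings almost solve this problem, and so the chains converge almost surely when they are driven by a common Poisson point process. No tightness argument, martingale problem or asymptotic expansion is used, and two of the original hypotheses are dropped. The same construction gives the optimality of the limit and strong duality, without an integrability condition.
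\end{abstract}

\tableofcontents

\section{Introduction}

On the real line, Brenier's theorem says that the quantile coupling maximizes $\E[c(X_0,X_1)]$ among couplings of two given laws whenever $c_{xy}>0$. Under a martingale constraint this role passes to the curtain couplings of Beiglb\"ock and Juillet \cite{BJ}, made explicit by Henry-Labord\`ere and Touzi \cite{HLT}. Under a supermartingale constraint it passes to the increasing and decreasing couplings of Nutz and Stebegg \cite{NS}.

Now let a marginal $\mu_t$ be prescribed for every $t\in[0,1]$. One can compose the one-period couplings along a partition and let the mesh tend to zero. For martingales this was studied by Henry-Labord\`ere, Tan and Touzi \cite{HLTT} and by Juillet \cite{J}, who treats uniform marginals by elementary means. Bayraktar, Deng and Norgilas \cite{BDN} carried the method of \cite{HLTT} over to the decreasing supermartingale coupling. Their main theorem \cite[Theorem 3.14]{BDN} states that the chains converge to the unique weak solution of an explicit SDE with jumps. They then show that this process solves a continuous-time transport problem \cite[Theorem 3.15]{BDN}.

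The proof in \cite{BDN}, which is the only one we know, has five stages: tightness, convergence of the boundary between the martingale and supermartingale regions, asymptotic expansions in each region, regularity of the implicitly defined jump map, and a localized martingale problem. Several of these rest on the corresponding arguments of \cite{HLTT}.

We replace them by one observation. Let $F(t,\cdot)$ and $f(t,\cdot)$ be the distribution function and the density of $\mu_t$, and put
\[
\sigma(t,x)=\inf_{y>x}\frac1{y-x}\int_x^y\partial_tF(t,\xi)\,d\xi .
\]
The limiting process drifts down at speed $(\partial_tF-\sigma)/f$ and jumps to the minimizing $y$. Its three regimes (constant, martingale, strict supermartingale) correspond to $y=x$, $x<y<\infty$ and $y=\infty$. The drift is locally Lipschitz across all three, because $\sigma$ is an infimum of uniformly Lipschitz functions. The one-period transitions converge, because their upper destination is an approximate minimizer. What remains is the convergence of an Euler scheme between finitely many jumps.

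This proves the main theorem of \cite{BDN} in full, under weaker hypotheses and with almost sure convergence (Theorem \ref{thm:main}). Optimality, strong duality and the formula for the value follow from a pathwise inequality and Fatou's lemma (Theorem \ref{thm:opt}(i)). The further assertion of \cite{BDN} that a particular strategy attains the dual value needs a correction. We prove a corrected form, taking the differentiability of that strategy as a hypothesis; see Theorem \ref{thm:opt}(ii) and Remark \ref{rem:dual}.

Several of our tools are borrowed. Up to sign, $\sigma$ is a one-sided Hardy--Littlewood maximal function, and it is classical that these preserve Lipschitz constants. Poisson thinning goes back to Lewis and Shedler \cite{LS}. Hobson \cite{H} used it to build other martingales with given marginals, and also gave a pathwise inequality for their optimality. Our uniqueness argument is a special case of Jacod's theorem \cite{Ja} that a compensator determines the law of a point process. The convex hull description of the one-period coupling comes from \cite{BHN,HN,BDNinc,BDNdec}. The superhedging inequality is of the type found by Kahal\'e \cite{K} and Hobson and Klimmek \cite{HK} for variance swaps.

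Section \ref{sec:problem} sets up the transport problems, Section \ref{sec:main} contains the two theorems and their proofs, and Section \ref{sec:ex} checks the hypotheses in two examples. The facts we need about the one-period coupling are derived from its definition in Appendix \ref{app}. No result of \cite{BDN} or \cite{HLTT} is used.

\section{The supermartingale transport problem}\label{sec:problem}

\subsection{Discrete time}

For a finite measure $\eta$ on $\R$ with finite first moment, let $P_\eta(y)=\int(y-\xi)^+\eta(d\xi)$. We write $\eta\le_{cd}\chi$ if $\eta(\phi)\le\chi(\phi)$ for all convex non-increasing $\phi$. Equivalently, $\eta$ and $\chi$ have the same mass and $P_\eta\le P_\chi$.

Let $\eta\le_{cd}\chi$ be probability measures. Their \emph{decreasing supermartingale coupling} \cite{NS} is the unique law of a pair $(Y_0,Y_1)$ with $Y_0\sim\eta$, $Y_1\sim\chi$ and $\E[Y_1|Y_0]\le Y_0$ such that, for every $x$,
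\begin{equation}\label{eq:shadow}
\theta_x:=\P(Y_1\in\cdot\,,\,Y_0\ge x)\quad\text{is the $\le_{cd}$-least element of}\quad\{\theta:\ \eta|_{[x,\infty)}\le_{cd}\theta\le\chi\}.
\end{equation}

\subsection{Continuous time}

Let $\mu=(\mu_t)_{t\in[0,1]}$ be probability measures with finite first moments, non-decreasing for $\le_{cd}$. We suppose that the support of $\mu_t$ has endpoints $\ell_t\ge-\infty$ and $r\le\infty$, with $r$ independent of $t$. Since $P_{\mu_t}$ is non-decreasing in $t$, the map $t\mapsto\ell_t$ is non-increasing, and the negative part $\xi^-$ is uniformly integrable under $(\mu_t)$. Let $\Omega$ be the space of c\`adl\`ag paths on $[0,1]$ with the Skorokhod topology, and let $X$ be the canonical process.

The rest of this subsection is needed only in Section \ref{sec:opt}. Fix an open interval $I\supseteq(\ell_1,r)$.

\begin{Assumption}\label{ass:c}
$c\in C^3(I^2)$, $c(x,x)=c_y(x,x)=0$, $c_{xy}>0$ and $c_{xyy}<0$.
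\end{Assumption}

The reward up to time $t$ is
\[
C_t=\frac12\int_0^tc_{yy}(X_s,X_s)\,d[X]^c_s+\sum_{0<s\le t}c(X_{s-},X_s).
\]
Nothing is assumed about $c$ outside $I^2$, so we let $\Sc_\infty$ be the set of supermartingale laws under which $X$ and $X_-$ stay in $I$. Those with marginals $\mu$ form $\Sc_\infty(\mu)$. (If $r=\infty$ or $r\in I$, every supermartingale with marginals $\mu$ stays in $I$, because a non-negative supermartingale is absorbed at zero.)

Let $\Hc$ be the set of locally bounded predictable $H\ge0$ such that $H\cdot X$ is a supermartingale under every $\P\in\Sc_\infty$. A static position is a kernel $\lambda(x,dt)=\lambda_0(t,x)\gamma(dt)$, where $\gamma$ is a finite measure on $[0,1]$ and $\lambda_0$ is locally bounded on $[0,1]\times I$ and $\mu_t(dx)\gamma(dt)$-integrable. Its price $\mu(\lambda)$ is the integral of $\lambda_0$ against this measure. The primal and dual values are
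\begin{align*}
\mathbf P_\infty(\mu)&=\sup_{\P\in\Sc_\infty(\mu)}\E^\P[C_1],\\
\mathbf D_\infty(\mu)&=\inf\Big\{\mu(\lambda):\ \exists H\in\Hc,\ \int_0^1\lambda(X_t,dt)+(H\cdot X)_1\ge C_1\ \ \P\text{-a.s. for all }\P\in\Sc_\infty\Big\}.
\end{align*}
Taking expectations gives $\mathbf P_\infty(\mu)\le\mathbf D_\infty(\mu)$.

\section{Main results}\label{sec:main}

We describe the approximating chains, then identify their limit, and finally prove that the limit is optimal.

\subsection{The sequence $(\P^n)_{n\ge1}$}

Write $E=\{(t,x):0\le t\le1,\ \ell_t<x<r\}$ and $\delta^\eps F(t,x)=F(t+\eps,x)-F(t,x)$. The following is in force from now on.

\begin{Assumption}\label{ass:mu}
\begin{itemize}
\item[\rm(i)] The map $t\mapsto\mu_t$ is weakly continuous, $\mu_t$ has a density $f(t,\cdot)$ that is positive on $(\ell_t,r)$, and $F\in C_b^2(E)$.
\item[\rm(ii)] There is $\eps_0>0$ such that, for $0<\eps\le\eps_0\wedge(1-t)$, there are points $\ell_t\le m_\eps(t)<m^\eps(t)<r$ with $f(t+\eps,\cdot)-f(t,\cdot)$ negative on $(m_\eps(t),m^\eps(t))$ and positive on $(\ell_{t+\eps},m_\eps(t))\cup(m^\eps(t),r)$.
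\item[\rm(iii)] The function $\partial_tF(t,\cdot)$ has exactly one local minimizer $m_t$ in $(\ell_t,r)$. With $m^0(t)=m_t$, the map $(t,\eps)\mapsto m^\eps(t)$ is continuous for $0\le\eps\le\eps_0\wedge(1-t)$.
\end{itemize}
\end{Assumption}

\begin{Remark}
These conditions are part of \cite[Assumptions 3.1, 3.3 and 3.7(ii)]{BDN}, with $C_b^2$ in place of $C_b^4$. We do not need their Assumption 3.7(i) (uniform continuity and boundedness of the one-period phase boundary) or 3.7(iii) ($\partial_{tx}f(t,m_t)>0$). As printed, their Assumption 3.1 also includes $r_t<r_{t+\eps}$. This contradicts their 3.7(ii) and is absent from the version of the same condition in their appendix, so we disregard it.
\end{Remark}

By (i), $F$ is jointly continuous, so $E=\{0<F<1\}$ is open in $[0,1]\times\R$. The next proposition is proved in Appendix \ref{app}.

\begin{Proposition}\label{prop:one}
Fix $0<\eps\le\eps_0\wedge(1-t)$. Put $\tilde F=F(t+\eps,\cdot)$, $\Delta=\delta^\eps F(t,\cdot)$, $\Delta(\infty)=0$ and $m=m^\eps(t)$. There are functions $d=T_d^\eps(t,\cdot)$ and $u=T_u^\eps(t,\cdot)$ on $(\ell_t,r)$ with the following properties.
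\begin{itemize}
\item[\rm(i)] On $[m,r)$ we have $d(x)=u(x)=x$. On $(\ell_t,m)$ we have $\ell_{t+\eps}<d(x)\le x$, and $u$ is non-increasing with values in $[m,r)\cup\{\infty\}$. The decreasing coupling of $\mu_t$ and $\mu_{t+\eps}$ sends $x$ to $u(x)$ with probability
\[
q^\eps(t,x)=\frac{x-d(x)}{u(x)-d(x)}\qquad(\text{read as $0$ if }u(x)\in\{x,\infty\}),
\]
and to $d(x)$ otherwise.
\item[\rm(ii)] With $d=d(x)$ and $u=u(x)$,
\begin{gather}
\tilde F(x)-\tilde F(d)=\Delta(x)-\Delta(u),\label{eq:mass}\\
\int_x^y\big(\Delta(u)-\Delta(\xi)\big)\,d\xi\le\int_d^x\big(\tilde F(\xi)-\tilde F(d)\big)\,d\xi\quad\text{for all }y\ge x.\label{eq:mean}
\end{gather}
If $u<\infty$, equality holds in \eqref{eq:mean} at $y=u$.
\item[\rm(iii)] Let $W_a(t,x)=\int_{-\infty}^x(a-\xi)^+\mu_t(d\xi)$. If $a\le m$, then $W_a(t+\eps,y)\ge W_a(t,x)$ for all $y\ge d(x)$.
\end{itemize}
\end{Proposition}

Fix partitions $0=t^n_0<\dots<t^n_n=1$ whose mesh is at most $\eps_0$ and tends to zero. We write $t_k=t^n_k$ and $\eps_k=t_{k+1}-t_k$. Consider the Markov chain with initial law $\mu_0$ whose $k$-th transition is the decreasing coupling of $\mu_{t_k}$ and $\mu_{t_{k+1}}$. Extend it to be constant on each $[t_k,t_{k+1})$, and let $\P^n$ be the resulting law on $\Omega$.

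\subsection{Convergence and characterization of the limit}

Let $L$ bound the first and second derivatives of $F$ on $E$. Put $g=\partial_tF$ on $E$, and $g(t,y)=0$ for $r\le y\le\infty$. Since $\delta^\eps F(s,y)=\int_s^{s+\eps}g(s',y)\,ds'$,
\begin{equation}\label{eq:unif}
\big|\eps^{-1}\delta^\eps F(s,y)-g(t,y)\big|\le L(\eps+|s-t|),\qquad y>\ell_s\vee\ell_t .
\end{equation}
Letting $y\uparrow r$ and then $(s,\eps)\to(t,0)$ gives $g(t,r-)=0$. So $g$ is $L$-Lipschitz in each variable on $\{y>\ell_t\}$, and it tends to zero as $y\to\infty$.

We next find the shape of $g(t,\cdot)$. By \eqref{eq:unif} and Assumption \ref{ass:mu}(ii)--(iii), it is non-decreasing on $[m_t,r)$, and it is non-increasing on $[x,m_t]$ whenever $x<m_t$ and $g(t,x)<0$. It has only one local minimizer in $(\ell_t,r)$, so it is constant on no subinterval. Hence there is $\bar x_t\in[\ell_t,m_t)$ such that
\begin{equation}\label{eq:shape}
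g(t,\cdot)\text{ is }\begin{cases}\text{positive}&\text{on }(\ell_t,\bar x_t),\\ \text{negative and strictly decreasing}&\text{on }(\bar x_t,m_t],\\ \text{negative and strictly increasing}&\text{on }[m_t,r).\end{cases}
\end{equation}

The phase boundary is
\[
x_1(t)=\inf\Big\{x>\ell_t:\int_x^\infty g(t,\xi)\,d\xi<0\Big\}\in[\ell_t,\bar x_t].
\]
In \cite{BDN} it is determined by the equation $\int_x^\infty(x-\xi)\partial_tf(t,\xi)\,d\xi=0$. By Fubini's theorem this reads $\int_x^\infty g(t,\xi)\,d\xi=0$, and by \eqref{eq:shape} its only possible root below $r$ is $x_1(t)$. So the definitions agree.

For $x_1(t)<x<m_t$, let $T_u(t,x)$ be the root $y\in(m_t,r)$ of
\begin{equation}\label{eq:T}
\int_x^y(x-\xi)\,\partial_tf(t,\xi)\,d\xi=0.
\end{equation}
Lemma \ref{lem:min} shows that it exists and is unique. Set $T_u(t,x)=\infty$ for $x\le x_1(t)$ and $T_u(t,x)=x$ for $x\ge m_t$. On $E$, define
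\[
j_u(t,x)=T_u(t,x)-x,\qquad j_d(t,x)=\frac{g(t,x)-g(t,T_u(t,x))}{f(t,x)},\qquad \nu(t,x)=\frac{j_d}{j_u}(t,x)\,\1_{\{x_1(t)<x<m_t\}}.
\]
In particular $j_d=\partial_tF/f$ for $x\le x_1(t)$, and $j_d=0$ for $x\ge m_t$. The SDE of \cite{BDN} is
\begin{equation}\label{eq:SDE}
\begin{aligned}
X_t=X_0&+\int_0^t\1_{\{x_1(s)<X_{s-}<m_s\}}\,j_u(s,X_{s-})\big(dN_s-\nu(s,X_{s-})\,ds\big)\\
&-\int_0^t\1_{\{X_{s-}\le x_1(s)\}}\,j_d(s,X_{s-})\,ds,
\end{aligned}
\end{equation}
where $X_0\sim\mu_0$ and $N$ is a counting process with compensator $\int_0^\cdot\nu(s,X_{s-})\,ds$. The coefficients are taken to be zero outside $E$. In words, $X$ follows the equation $\dot x=-j_d(t,x)$ and jumps to $T_u$ at rate $\nu$.

\begin{Theorem}\label{thm:main}
Under Assumption \ref{ass:mu}, the SDE \eqref{eq:SDE} has a unique weak solution $\P^0$, and $\P^n\to\P^0$ weakly on $\Omega$. Under $\P^0$, $X$ is a supermartingale with marginals $\mu$. Moreover, there are processes $X^n\sim\P^n$ and $X\sim\P^0$ on one probability space such that, almost surely, $X^n\to X$ in $\Omega$ and $\max_k|X^n_{t_k}-X_{t_k}|\to0$.
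\end{Theorem}

We prepare the proof with two lemmas on the forward averages
\[
A_t(x,y)=\frac1{y-x}\int_x^yg(t,\xi)\,d\xi,\qquad A_t(x,x)=g(t,x),\qquad A_t(x,\infty)=0.
\]
The function $A_t$ is continuous on $\{\ell_t<x<r,\ x\le y\le\infty\}$. Put $\sigma(t,x)=\min_{y\in[x,\infty]}A_t(x,y)$.

\begin{Lemma}\label{lem:min}
The map $T_u$ is well defined, and $\sigma(t,x)=g(t,T_u(t,x))$ on $E$. If $x\ne x_1(t)$, then $T_u(t,x)$ is the only minimizer of $A_t(x,\cdot)$. Moreover, $j_d$ is locally Lipschitz on $E$, and $0\le\nu\le L/f$.
\end{Lemma}

\begin{proof}
We suppress $t$ and use \eqref{eq:shape}. If $x\ge m_t$, the only minimizer is $y=x$. If $x\le x_1$, then $g(x)>0$, and $y\mapsto\int_x^yg$ first increases and then decreases to $\int_x^\infty g\ge0$. So $\infty$ is a minimizer. It is the only one if $x<x_1$, because then $\int_x^\infty g>0$.

Let $x_1<x<m_t$ and let $y$ be a minimizer. Here $\sigma<0$, so $\bar x_t<y<\infty$. We cannot have $y=x$, since $g$ would be strictly decreasing there. Hence
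\[
0=\partial_yA(x,y)=\frac{g(y)-A(x,y)}{y-x},
\]
that is, $g(y)=\sigma<0$. This excludes $y\ge r$. It also excludes $y\le m_t$, since then $g>g(y)$ on $(x,y)$. By integration by parts, the left side of \eqref{eq:T} equals $(y-x)(A(x,y)-g(y))$, so $y$ is a root. That left side is strictly decreasing on $[m_t,r)$, so the root and the minimizer are unique.

Finally, $\sigma(t,x)=\inf_{h>0}\int_0^1g(t,x+\alpha h)\,d\alpha$ is $L$-Lipschitz in each variable, because $g$ is. Thus $j_d=(g-\sigma)/f$ is locally Lipschitz. The bound on $\nu$ follows from $0\le g(x)-g(T_u)\le L(T_u-x)$.
\end{proof}

\begin{Lemma}\label{lem:step}
Let $(s_n,x_n)\to(t,x)\in E$ and $\eps_n\to0$, with $0<\eps_n\le1-s_n$. Let $d_n,u_n,q_n$ be the values of $T_d^{\eps_n},T_u^{\eps_n},q^{\eps_n}$ at $(s_n,x_n)$. Then
\[
\frac{x_n-d_n}{\eps_n}\to j_d(t,x),\qquad\limsup_n\frac{q_n}{\eps_n}\le\frac L{f(t,x)}.
\]
If $x\notin\{x_1(t),m_t\}$, then also $u_n\to T_u(t,x)$ and $q_n/\eps_n\to\nu(t,x)$.
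\end{Lemma}

\begin{proof}
Put $g_n=\eps_n^{-1}\delta^{\eps_n}F(s_n,\cdot)$. On $[x_n,\infty]$ it is bounded by $L$, is $L$-Lipschitz, and is uniformly within $o(1)$ of $g(t,\cdot)$ by \eqref{eq:unif}. Since $f$ is continuous and positive near $(t,x)$, \eqref{eq:mass} gives $x_n-d_n=O(\eps_n)$ and
\begin{equation}\label{eq:drift}
\big(f(t,x)+o(1)\big)\frac{x_n-d_n}{\eps_n}=g_n(x_n)-g_n(u_n).
\end{equation}
The right side of \eqref{eq:mean} is therefore non-negative and $O(\eps_n^2)$. Divide \eqref{eq:mean} by $\eps_n(y-x_n)$. For each fixed $y>x$ we get $g_n(u_n)\le A_t(x,y)+o(1)$. The equality case gives $g_n(u_n)\ge A_t(x_n,u_n)-o(1)$, and this also holds trivially if $u_n\in\{x_n,\infty\}$. Together,
\[
\sigma(t,x_n)\le A_t(x_n,u_n)\le g_n(u_n)+o(1)\le\sigma(t,x)+o(1).
\]
Hence $g_n(u_n)\to\sigma(t,x)$, and every limit point of $(u_n)$ in $[x,\infty]$ minimizes $A_t(x,\cdot)$. By \eqref{eq:drift} and Lemma \ref{lem:min}, this proves the claims about $d_n$ and $u_n$.

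The right side of \eqref{eq:drift} is at most $L(u_n-x_n)\le L(u_n-d_n)$, which gives the bound on $q_n$. If $x<m_t$ and $x\ne x_1(t)$, the limit of $q_n/\eps_n$ follows from those of $(x_n-d_n)/\eps_n$ and $u_n$. If $x>m_t$, then $q_n=0$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $X_0\sim\mu_0$ and an independent Poisson point process $\Pi$ on $(0,1)\times(0,\infty)$ with Lebesgue intensity. Put $\nu^\eps=-\eps^{-1}\log(1-q^\eps)$. Start $X^n$ at $X_0$. If $X^n_{t_k}=x$, let $X^n_{t_{k+1}}=T_u^{\eps_k}(t_k,x)$ when $\Pi$ has a point in $(t_k,t_{k+1}]\times(0,\nu^{\eps_k}(t_k,x))$, and $X^n_{t_{k+1}}=T_d^{\eps_k}(t_k,x)$ otherwise. Then $X^n\sim\P^n$.

Let $X$ start at $X_0$, follow $\dot x=-j_d(t,x)$, and jump to $T_u(t,X_{t-})$ at each $(t,w)\in\Pi$ with $w<\nu(t,X_{t-})$. By Lemma \ref{lem:min}, this defines $X$ up to the first time $\zeta$ by which its graph has left every compact subset of $E$. We put $\zeta=\infty$ if this does not happen on $[0,1]$.

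Call a point $(t,w)\in\Pi$ with $t<\zeta$ \emph{critical} if
\[
w=\nu(t,X_{t-}),\qquad\text{or}\qquad X_{t-}\in\{x_1(t),m_t\}\ \text{ and }\ w\le L/f(t,X_{t-}).
\]
Critical points cannot accumulate before $\zeta$. Let $\rho$ be the time of the first one, or $\zeta$ if there is none.

\medskip\noindent\emph{Step 1: convergence before $\rho$.} Fix an outcome and $b\in[0,1]$ with $b<\rho$. Put $e_k=|X^n_{t_k}-X_{t_k}|$. We claim that
\begin{equation}\label{eq:conv}
\max\{e_k:t_k\le b\}\to0.
\end{equation}
Choose $\delta>0$ such that $\{(t,y):t\le b,\ |y-X_t|\le\delta\}$ lies in a compact set $K\subset E$. Lemma \ref{lem:step} applies to every convergent sequence in $K$. Therefore $(x-T_d^\eps(t,x))/\eps\to j_d(t,x)$ uniformly on $K$, and some constant $\Lambda$ bounds $\nu$ and $\nu^\eps$ on $K$ for small $\eps$. Only finitely many points of $\Pi$ lie in $(0,b]\times(0,\Lambda)$, and their times are distinct.

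Consider a step $(t_k,t_{k+1}]\subset(0,b]$ that contains none of these times. If $e_k\le\delta$, neither process jumps upward, and
\[
e_{k+1}\le(1+L_K\eps_k)\,e_k+\eps_k\,o(1)
\]
uniformly in $k$, where $L_K$ is a Lipschitz constant of $j_d$ on $K$. By the discrete Gronwall lemma, if the error tends to zero at the start of a run of such steps, it does so uniformly along the run.

Now consider the step containing one of the finitely many points $(t,w)$, and suppose that $e_k\to0$. Then $(t_k,X^n_{t_k})\to(t,X_{t-})$. The point is not critical, so by Lemma \ref{lem:step}, for large $n$,
\[
w<\nu^{\eps_k}(t_k,X^n_{t_k})\iff w<\nu(t,X_{t-}).
\]
If both inequalities hold, the same lemma gives $X^n_{t_{k+1}}\to T_u(t,X_{t-})=X_t$. If neither holds, $X^n_{t_{k+1}}\to X_{t-}=X_t$. In both cases $e_{k+1}\to0$. Induction over the finitely many points proves \eqref{eq:conv}.

\medskip\noindent\emph{Step 2: there are no critical points.} Fix $t$. Almost surely $t$ is not a jump time, so $X^n_t\to X_t$ a.s. on $\{t<\rho\}$. Each $X^n_t$ has a density bounded by $L$. By Fatou's lemma, for all $x$ and $\delta>0$,
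\[
\P(t<\rho,\ X_t=x)\le\liminf_n\P(|X^n_t-x|<\delta)\le2L\delta.
\]
So the left side vanishes. By the compensation formula for $\Pi$, the expected number of critical points up to and including time $\rho$ is
\[
\int_0^1\E\Big[\frac L{f(t,X_t)}\,;\ t<\rho,\ X_t\in\{x_1(t),m_t\}\Big]dt=0.
\]
Hence $\rho=\zeta$ a.s.

\medskip\noindent\emph{Step 3: $\zeta=\infty$ a.s.} Fix an outcome with $\rho=\zeta\le1$. The path stays constant once it exceeds $\bar m=\max_tm_t<r$, so it is bounded above by some $r'<r$.

Choose $a\in(\ell_\zeta,m_\zeta)$. Then choose $s<\zeta$ so that $\ell_s<a\le m^\eps(t)$ for $t\in[s,\zeta]$ and all small $\eps$. By Proposition \ref{prop:one}(iii), for large $n$ the sequence $W_a(t_k,X^n_{t_k})$ is non-decreasing while $t_k\in[s,\zeta]$. By the uniform integrability of $\xi^-$, the function $W_a$ is continuous and tends to zero as $x\to-\infty$, uniformly in $t$. So \eqref{eq:conv} gives
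\[
W_a(t,X_t)\ge W_a(s,X_s)>0,\qquad s\le t<\zeta.
\]
But $\{(t,x):W_a(t,x)\ge W_a(s,X_s),\ x\le r'\}$ is a compact subset of $E$. This contradicts the definition of $\zeta$.

\medskip\noindent\emph{Step 4: the limit.} Thus $X$ is defined on $[0,1]$, and it solves \eqref{eq:SDE} with $N$ counting its jumps. Also, \eqref{eq:conv} holds with $b=1$. The path has finitely many jumps, none at time $1$. A time change that moves each of them to the next partition point shows that $X^n\to X$ in $\Omega$.

For each $t$ we have $X^n_t\to X_t$ a.s., so $X_t\sim\mu_t$. For each constant $M$, the process $X^n\wedge M$ is a supermartingale, and $X^n_t\wedge M\to X_t\wedge M$ in $L^1$ by uniform integrability. So $X\wedge M$ is a supermartingale, and letting $M\to\infty$ shows that $X$ is one.

\medskip\noindent\emph{Step 5: uniqueness.} Let $(X',N')$ be a weak solution in a filtration $(\mathcal F_t)$. Put $\tau_0=0$, and let $\tau_1,\tau_2,\dots$ be the jump times of $N'$. Suppose that $(\tau_i,X'_{\tau_i})\in E$, and let $\phi$ be the unique maximal solution in $E$ of $\dot x=-j_d(t,x)$ from this point. While $\phi$ exists, $X'$ follows it until $\tau_{i+1}$. By optional stopping, $p(t)=\P(\tau_{i+1}>t\,|\,\mathcal F_{\tau_i})$ then satisfies
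\[
1-p(t)=\int_{\tau_i}^t\nu(s,\phi_s)\,p(s)\,ds,\qquad\text{so that}\qquad p(t)=\exp\Big(-\int_{\tau_i}^t\nu(s,\phi_s)\,ds\Big).
\]
The same formula holds for $X$. By Step 3, for $X$ it is almost sure that $\phi$ exists up to the next jump, or up to time $1$ if there is none. By induction on $i$, the initial value, jump times and jump destinations of $X'$ have the same joint law as those of $X$. These determine the path.
\end{proof}

\subsection{Optimality of the limiting process}\label{sec:opt}

Let Assumption \ref{ass:c} hold. Then $c_x(z,\cdot)$ is increasing and concave, and it vanishes at $z$. Also
\begin{equation}\label{eq:levels}
-c(x,y)=\int_x^yc_x(z,y)\,dz\ge0,\qquad -c_{yy}(z,z)=c_{xy}(z,z)>0.
\end{equation}
So $C$ is non-increasing, and $-C$ is a sum of charges for crossing the levels $z$. We hedge each level separately.

Let $u:I\to I\cup\{\infty\}$ be Borel with $u(z)\ge z$. If $u(z)=\infty$, put $v_z=0$. Otherwise let $v_z$ be the continuous function on $I$ that vanishes to the left of $z$, is affine on $[z,u(z)]$, and equals $c_x(z,\cdot)$ to the right of $u(z)$. Put
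\[
V^u(y)=\int_Iv_z(y)\,dz.
\]
We use this with $u=T_u(t,\cdot)$ and $u=T_u^\eps(t,\cdot)$, extended by $\infty$ for $z\le\ell_t$ and by $z$ for $z\ge r$. Let
\[
\psi^*(t,\cdot)=-V^{T_u(t,\cdot)}.
\]
When $\psi^*$ is of class $C^1$, put $h^*=-\partial_x\psi^*\ge0$, $H^*_t=h^*(t,X_{t-})$ and
\[
\lambda^*(x,dt)=\psi^*(1,x)\,\delta_1(dt)-\psi^*(0,x)\,\delta_0(dt)-\partial_t\psi^*(t,x)\,dt .
\]

\begin{Theorem}\label{thm:opt}
Let Assumptions \ref{ass:c} and \ref{ass:mu} hold.
\begin{itemize}
\item[\rm(i)] In $[-\infty,0]$,
\[
\mathbf P_\infty(\mu)=\mathbf D_\infty(\mu)=\E^{\P^0}[C_1]=\int_0^1\!\!\int_{x_1(t)}^{m_t}\frac{j_d}{j_u}(t,x)\,c\big(x,T_u(t,x)\big)f(t,x)\,dx\,dt.
\]
\item[\rm(ii)] Suppose that $\psi^*\in C^1([0,1]\times I)$ and
\[
\mu_0\big(|\psi^*(0,\cdot)|\big)+\mu_1\big(\sup_t|\psi^*(t,\cdot)|\big)+\int_0^1\mu_t\big(|\partial_t\psi^*(t,\cdot)|\big)\,dt<\infty.
\]
Then $(H^*,\lambda^*)$ superhedges $C_1$ under every $\P\in\Sc_\infty$, and $\mu(\lambda^*)=\E^{\P^0}[C_1]$. The process $H^*\cdot X$ is a supermartingale under every $\P\in\Sc_\infty(\mu)$ with $\E^\P[C_1]>-\infty$.
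\end{itemize}
\end{Theorem}

Both parts rest on the next lemma. It uses the Meyer--It\^o formula \cite[Theorem IV.70]{P}: if $V$ is a difference of convex functions with left derivative $V'$, then
\[
V(X_t)-V(X_0)=\int_0^tV'(X_{s-})\,dX_s+\frac12\int\mathcal L^y_t\,V''(dy)+\sum_{s\le t}\big[V(X_s)-V(X_{s-})-V'(X_{s-})(X_s-X_{s-})\big].
\]
Here the local time $\mathcal L^y_t$ is the occupation density of $X$ for the clock $d[X]^c$. For a compact interval $J\subset I$ we write $Q_J(y)=\int_Jc_{xy}(z,z)(z-y)^+dz$.

\begin{Lemma}\label{lem:hedge}
Suppose that $V=V^u$ is finite, and let $h\ge0$ be its left derivative. Then
\begin{equation}\label{eq:point}
V(y)-V(x)-h(x)(y-x)\le-c(x,y),\qquad x,y\in I,
\end{equation}
and under every $\P\in\Sc_\infty$, for $s\le t$,
\begin{equation}\label{eq:hedge}
V(X_s)-V(X_t)+\int_s^th(X_-)\,dX\ge C_t-C_s .
\end{equation}
If $u=\infty$ outside $J$, then $V$ is Lipschitz and $V-Q_J$ is concave on $I$.
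\end{Lemma}

\begin{proof}
To the right of $z$, the function $v_z$ is concave, lies below $c_x(z,\cdot)$, and has slope in $[0,c_{xy}(z,z)]$. So $v_z(y)-c_{xy}(z,z)(z-y)^+$ is concave in $y\in I$, which gives the last claim. For general $u$ and any $J$, the restriction of $V-Q_J$ to $J$ is likewise an integral of concave functions. Hence $h=\int v_z'\,dz$, with left derivatives, and $V''(dy)\le c_{xy}(y,y)\,dy$.

Let $R_z=v_z(y)-v_z(x)-v_z'(x)(y-x)$. If $x,y\le z$ or $x,y>z$, then $R_z\le0$. If $x\le z<y$, then $R_z=v_z(y)\le c_x(z,y)$. If $y\le z<x$, concavity gives
\[
R_z\le v_z'(x)(z-y)\le c_{xy}(z,z)(z-y)\le-c_x(z,y).
\]
Integrating in $z$ and using \eqref{eq:levels} yields \eqref{eq:point}. Now apply the Meyer--It\^o formula, localized to compact subintervals of $I$. Bounding the jump terms by \eqref{eq:point}, and $V''(dy)$ by $-c_{yy}(y,y)\,dy$, gives \eqref{eq:hedge}.
\end{proof}

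\begin{proof}[Proof of Theorem \ref{thm:opt}]
(i) Fix $n$ and a compact interval $J\subset I$. Let $V_k=V^u$, where $u=T_u^{\eps_k}(t_k,\cdot)$ on $J$ and $u=\infty$ elsewhere. Take the static position $\sum_k[V_k(X_{t_k})-V_k(X_{t_{k+1}})]$, and hold $H_t=V_k'(X_{t-})$ on $(t_k,t_{k+1}]$. By \eqref{eq:hedge} this superhedges $C_1$.

We check that $H\in\Hc$. Fix $\P\in\Sc_\infty$. As $H$ is bounded and non-negative, $H\cdot X$ is a local supermartingale. The function $Q=Q_J\ge0$ is convex, non-increasing and Lipschitz. So $Q(X)$ is a submartingale, and $B=Q(X)-Q(X_0)-Q'(X_-)\cdot X$ is non-decreasing. Since $-Q'\ge0$, localization gives $\E[B_1]\le\E[Q(X_1)]<\infty$. The Meyer--It\^o formula for the concave functions $V_k-Q$ gives $H\cdot X\ge-B_1-\sum_kV_k(X_{t_k})$. This bound is integrable, so $H\cdot X$ is a supermartingale.

We next bound the price. Let $X^n$ and $X$ be as in Theorem \ref{thm:main}, and write $(Y_0,Y_1)=(X^n_{t_k},X^n_{t_{k+1}})$. For $z\in J$ we claim that
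\begin{equation}\label{eq:price}
\E[v_z(Y_1)-v_z(Y_0)]\ge\E[c_x(z,Y_1)\,;\,Y_0\le z<Y_1].
\end{equation}
This comes from Proposition \ref{prop:one}(i). If $u(z)=\infty$, no upward move starts at or below $z$, and both sides vanish. Let $u(z)<\infty$. On $\{Y_0\le z\}$ we have $Y_1\notin(z,u(z))$, so the two integrands agree. On $\{Y_0>z\}$ the chain either stays put or makes a martingale step within $(-\infty,u(z)]$, where $v_z$ is convex. By Jensen's inequality this event contributes a non-negative amount, which proves \eqref{eq:price}.

Put $c_J(x,y)=\int_Jc_x(z,y)\1_{\{x\le z<y\}}\,dz$, a continuous non-negative function. Integrating \eqref{eq:price} over $J$ and summing over $k$ gives
\[
-\mathbf D_\infty(\mu)\ge\E\sum_kc_J(X^n_{t_k},X^n_{t_{k+1}}).
\]
Keep only the steps that contain a jump of $X$, and let $n\to\infty$. Theorem \ref{thm:main} and Fatou's lemma give $-\mathbf D_\infty(\mu)\ge\E\sum_tc_J(X_{t-},X_t)$. Now let $J\uparrow I$. All jumps of $X$ are upward and $[X]^c=0$, so by \eqref{eq:levels}
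\[
\mathbf D_\infty(\mu)\le\E^{\P^0}[C_1]\le\mathbf P_\infty(\mu)\le\mathbf D_\infty(\mu).
\]
The integral formula follows from the compensation formula and $X_t\sim\mu_t$.

(ii) Apply \eqref{eq:hedge} on each $[t_k,t_{k+1}]$ with $V=-\psi^*(t_k,\cdot)$, sum over $k$, and let $n\to\infty$. The continuity of $\partial_t\psi^*$ and $h^*$, with dominated convergence for stochastic integrals, gives
\begin{equation}\label{eq:star}
\psi^*(t,X_t)-\psi^*(0,X_0)-\int_0^t\partial_t\psi^*(s,X_s)\,ds+(H^*\cdot X)_t\ge C_t.
\end{equation}
For $t=1$ this is the superhedging property. Suppose that $\P\in\Sc_\infty(\mu)$ and $\E^\P[C_1]>-\infty$. Since $\psi^*\le0$, \eqref{eq:star} bounds the local supermartingale $H^*\cdot X$ below by an integrable variable, so it is a supermartingale.

By Lemma \ref{lem:step} and Proposition \ref{prop:one}(i), $T_u(t,\cdot)$ is non-increasing on $(\ell_t,m_t)$. Let $x_1(t)<x<m_t$ and $y=T_u(t,x)$. For $z<x$, the function $v_z$ is then affine on $[z,y]$. For $x\le z<y$ we have $v_z(y)=c_x(z,y)$. So \eqref{eq:point} is an equality at $(x,y)$. By the chain rule for paths of finite variation, \eqref{eq:star} is an equality under $\P^0$.

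Under $\P^0$, $H^*\cdot X$ is a local martingale, because $h^*=0$ for $x\le x_1(t)$. Also $X_t\le\bar m\vee X_1$, so $|\psi^*(t,X_t)|\le\sup_s|\psi^*(s,\bar m\vee X_1)|$, which is integrable. Take expectations in \eqref{eq:star} along a localizing sequence. Dominated convergence on the left and monotone convergence on the right give $\mu(\lambda^*)=\E^{\P^0}[C_1]$.
\end{proof}

\begin{Remark}\label{rem:dual}
Differentiation under the integral shows that $h^*=0$ for $x\le x_1(t)$, and that for $x_1(t)<x<m_t$,
\[
\partial_xh^*(t,x)=\frac{c_x(x,T_u(t,x))}{j_u(t,x)},\qquad h^*(t,T_u(t,x))=h^*(t,x)-c_y(x,T_u(t,x)).
\]
So $h^*$ and $\psi^*$ are the functions of \cite{BDN}. The integrability condition in (ii) is implied by theirs. Part (ii) differs from their statement in three ways.
\begin{itemize}
\item[(a)] They assert the $C^1$ regularity of $\psi^*$ before their theorem, in order to define $\lambda^*$. We assume it in (ii) and do not derive it from Assumption \ref{ass:mu}. Theorem \ref{thm:main} and part (i) do not use it.
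\item[(b)] In their formula for $\lambda^*$, the terms containing $j_d$ cancel by the equality case of \eqref{eq:point}, and the signs of $\psi^*(0,\cdot)$ and $\partial_t\psi^*$ have to be reversed.
\item[(c)] They state that $H^*\in\Hc$. This fails whenever $r=\infty$ and $c_{xy}\ge1$, since then $h^*(t,x)\ge x-\bar m$. Indeed, take $\xi\ge0$ with $\E\xi<\infty=\E\xi^2$, and the martingale $X_t=\bar m+\xi\pm\xi\1_{\{t\ge1/2\}}$ with an independent fair sign. Then $|(H^*\cdot X)_1|\ge\xi^2$ is not integrable.
\end{itemize}
\end{Remark}

\section{Examples}\label{sec:ex}

We revisit the Bachelier and geometric Brownian examples of \cite{BDN}, on a time interval $[\delta,1]$ with $\delta>0$. If $\mu_t$ is normal with mean $-t$ and variance $t$, then
\[
g=\frac{t-x}{2t}\,f,\qquad\partial_tf=\frac{x^2-t(t+1)}{2t^2}\,f,\qquad m^\eps(t)=-m_\eps(t)=\sqrt{t(t+\eps)\Big(1+\frac{\log(1+\eps/t)}\eps\Big)}.
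\]
Assumption \ref{ass:mu} can be read off from these formulas, with $m_t=\sqrt{t(t+1)}$. The one-period phase boundary need not be studied.

The images of these laws under $x\mapsto e^x$ are the marginals of a geometric Brownian motion that is a supermartingale. Their distribution function is again in $C^2_b(E)$, and conditions (ii) and (iii) are preserved by an increasing change of variable. Both theorems therefore apply to this family too.

\appendix
\section{The one-period decreasing coupling}\label{app}

The following argument specializes the convex hull construction of \cite{BHN,HN,BDNinc,BDNdec} to our marginals.

\begin{proof}[Proof of Proposition \ref{prop:one}]
Let $\eta=\mu_t$ and $\chi=\mu_{t+\eps}$, write $F=F(t,\cdot)$, and let $(Y_0,Y_1)$ and $\theta_x$ be as in \eqref{eq:shadow}.

For $x\ge m$ we have $\eta|_{[x,\infty)}\le\chi$, so $\theta_x=\eta|_{[x,\infty)}$. Hence $Y_1\ge Y_0$ on $\{Y_0\ge m\}$, and the supermartingale property forces $Y_1=Y_0$ there. With $d(x)=u(x)=x$, part (ii) holds because $\Delta$ is non-decreasing on $[m,\infty)$.

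\medskip\noindent\emph{Construction of $d$ and $u$, and part (ii).} Fix $x\in(\ell_t,m)$, and put $\Ec=P_\chi-P_{\eta|_{[x,\infty)}}$ and $b=x\vee m_\eps(t)$. Then $\Ec'=\tilde F$ on $(-\infty,x]$ and $\Ec'=F(x)+\Delta$ on $[x,\infty)$. So $\Ec$ is $C^1$, strictly concave on $[b,m]$, and convex on each side of this interval. Its greatest convex minorant satisfies $\Ec^c\ge P_{\eta|_{(-\infty,x)}}$. In particular $\Ec-\Ec^c\le P_\chi-P_\eta$ is bounded.

The function $\Ec^c$ is affine on each component of $\{\Ec^c<\Ec\}$, and one component $(d,u)$ contains $(b,m)$. There is no other, since on it $\Ec-\Ec^c$ would be positive, convex, bounded, and zero at the finite endpoints. The slope $\kappa$ of $\Ec^c$ on $(d,u)$ is positive, because $\Ec^c(-\infty)=0<\Ec^c(m)$. So $d$ is finite, and
\[
\Ec'(d)=\kappa=F(x)+\Delta(u).
\]
These equalities express tangency at $d$ and $u$. If $u=\infty$, the second follows from the boundedness of $\Ec-\Ec^c$.

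Since $\Delta(u)\le0$ and $\Delta>0$ on $(x,b]$, we have $d\le x$. Thus $\tilde F(d)=\kappa>0$, which gives $d>\ell_{t+\eps}$ and \eqref{eq:mass}. Inequality \eqref{eq:mean} and its equality case say that $\Ec$ lies above its tangent at $d$ and touches it at $u$. If $r\le u<\infty$, then $\Ec$ coincides with this tangent on $[u,\infty)$, and we replace $u$ by $\infty$.

\medskip\noindent\emph{Part (i).} We first show that
\[
\theta_x=\chi|_{(d,u)}+\eta|_{[u,\infty)}.
\]
The right side is at most $\chi$, has mass $1-F(x)$ by \eqref{eq:mass}, and has potential $P_\chi-\Ec^c\ge P_{\eta|_{[x,\infty)}}$. So it belongs to the set in \eqref{eq:shadow}. For any $\theta$ in that set, $P_\chi-P_\theta$ is a convex minorant of $\Ec$, so $P_\theta\ge P_\chi-\Ec^c$. This proves the formula.

On $\{x\le Y_0<m\}$, the law of $Y_1$ is $\theta_x-\theta_m$, whose support is the closure of $(d(x),u(x)\wedge r)$. These measures decrease with $x$, so $d$ is non-decreasing and $u$ is non-increasing. On $\{Y_0<x\}$, the law of $Y_1$ is $\chi-\theta_x$, which does not charge $(d(x),u(x))$. Apply these two facts to rational $x$ tending to $Y_0$ from below and from above. Monotone functions are continuous $\eta$-a.e., so $Y_1\in\{d(Y_0),u(Y_0)\}$ a.s.

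If $u(x)<\infty$, the potentials of $\theta_x$ and $\eta|_{[x,\infty)}$ agree near $+\infty$, so their means are equal. Then $\E[Y_1|Y_0]=Y_0$ on $\{Y_0\ge x\}$, which determines $q^\eps$. Where $u(Y_0)=\infty$ we have $Y_1=d(Y_0)$.

\medskip\noindent\emph{Part (iii).} For any $x\in(\ell_t,r)$, the measure $\chi-\theta_x\le\chi$ does not charge $\{\xi:d(x)<\xi<m\}$. The function $(a-\cdot)^+$ is convex and non-increasing, and it vanishes on $[m,\infty)$. By Jensen's inequality,
\[
W_a(t,x)=\E[(a-Y_0)^+;Y_0<x]\le\E[(a-Y_1)^+;Y_0<x]\le W_a(t+\eps,d(x)).
\]
Since $W_a(t+\eps,\cdot)$ is non-decreasing, this proves (iii).
\end{proof}

\end{document}
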